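\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{assumption}{Assumption}
\newcommand{\Reset}{\mathit{Reset}}
\newcommand{\id}{\mathit{id}}

\title{\bf A short proof of a corrected reachability theorem
for one-clock zone automata}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider timed automata with one clock, no state invariants, and guards
and reset ranges that are closed intervals with integer endpoints. Gao,
Lefebvre, Seatzu, Li and Giua (arXiv:2409.05810) state that a discrete state
is reachable in time $T$ if and only if it is reached by a run of the zone
automaton whose duration range contains $T$. A four-state example shows that
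the ``if'' part is false as printed. We prove that the equivalence holds for
every automaton of the class when runs are required to take non-resetting
transitions at one-point zones. The proof is a rounding argument of a few
lines. We also give the exact duration range of an arbitrary run. It yields
exact state estimates when all observable transitions reset the clock.
\end{abstract}

\section{Introduction}

State estimation asks in which states a discrete event system may be after a
given observation. For timed automata \cite{AD}, the answer depends on the
elapsed time as well as on the observed events. Online estimators are given
in \cite{Tripakis} and, for one clock, in \cite{Bouyer}. Gao et
al.~\cite{Gao} treat one-clock automata by means of a finite \emph{zone
automaton}. Their main result, \cite[Theorem~1]{Gao}, reduces reachability
in time $T$ to the existence of a run of the zone automaton whose
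\emph{duration range} contains $T$.

Related reductions are known in verification. Laroussinie, Markey and
Schnoebelen \cite{LMS} abstract a single clock by intervals. The closest
result to ours is due to Clemente, Hofman and Totzke \cite[Section~3]{CHT}.
For resets to constants, they obtain the elapsed time from a run of the
interval abstraction by adding the clock values at the resets, and then use
Parikh images to express reachability in linear arithmetic. Runs are also cut
at their resets in \cite{BR,AAL}. For several clocks, a short proof of
definability in linear arithmetic is given in \cite{FQSW}. These results
have broader aims and are not stated for the zones and duration ranges of
\cite{Gao}.

This paper gives a short proof of the reduction of \cite{Gao}, after a
necessary correction.\footnote{All references to \cite{Gao} concern the arXiv
draft of September 2024. We have not examined any later version.} The
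printed statement is false (Proposition~\ref{prop:false}). Its duration range
chooses the clock values before and after an event independently, although
they must agree if the event does not reset the clock. They do agree if the
event is taken at a zone consisting of one point. We call a run \emph{pinned}
if all its non-resetting events are of this kind, and show that pinned runs
suffice (Theorem~\ref{thm:main}). The class of automata, the zone automaton
and the duration range are those of \cite{Gao}.

The proof describes an evolution by the clock values at which each state is
entered and left. One implication is then a comparison of two definitions,
and the other follows by rounding these values. It needs neither the
induction of \cite{Gao} nor a decomposition at the resets, and it uses no
outside result. The rounding is the digitization of Henzinger, Manna and
Pnueli \cite{HMP} (see also \cite{OW}), applied to clock values in place of
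time stamps. Averaging over a common rounding threshold is a standard device
in randomized rounding \cite{BTV}. For state estimation we add a second,
independent correction, which keeps all runs and tightens the duration range
(Theorem~\ref{thm:exact}). That one adapts the idea of \cite{BR,CHT} to
interval resets and state-dependent zones.

Sections~2 and~3 fix the model and the problems, and Section~4 recalls the
zone automaton. Section~5 contains the counterexample and the two
corrections. Section~6 applies them to state estimation, and Section~7
concludes.

\section{Background}

Let $\mathbb I_c$ be the set of intervals $[m,n]$ with integers
$0\le m\le n$. For nonempty intervals $A$ and $B$, put
\[
A\oplus B=\{\alpha+\beta\mid \alpha\in A,\ \beta\in B\},\qquad
D(A,B)=\{|\beta-\alpha|\mid \alpha\in A,\ \beta\in B\}.
\]
Write $A\preceq B$ if $A=B$ or every point of $A$ is smaller than every point
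of $B$. This is a partial order. Since $\alpha$ and $\beta$ can be exchanged
when $A=B$, we have
\begin{equation}\label{eq:D}
D(A,B)=\{\beta-\alpha\mid \alpha\in A,\ \beta\in B,\ \alpha\le\beta\}
\quad\text{if }A\preceq B.
\end{equation}

\begin{definition}[\cite{Gao}]
A \emph{timed finite automaton} (TFA)
$G=(X,E,\Delta,\Gamma,\Reset,X_0)$ has finite sets $X$ of discrete states and
$E$ of events, transitions $\Delta\subseteq X\times E\times X$, guards
$\Gamma:\Delta\to\mathbb I_c$, resets
$\Reset:\Delta\to\mathbb I_c\cup\{\id\}$, and initial states
$X_0\subseteq X$. A transition $\delta$ is \emph{non-resetting} if
$\Reset(\delta)=\id$, and \emph{resetting} otherwise.\hfill$\square$
\end{definition}

\begin{definition}
An \emph{evolution} from $x_0$ to $x_k$, where $k\ge0$, consists of
transitions $\delta_i=(x_{i-1},e_i,x_i)\in\Delta$ $(1\le i\le k)$ and real
numbers $0\le\alpha_i\le\beta_i$ $(0\le i\le k)$ such that, for
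$1\le i\le k$,
\begin{equation}\label{eq:evol}
\beta_{i-1}\in\Gamma(\delta_i)\quad\text{and}\quad
\begin{cases}
\alpha_i\in\Reset(\delta_i)&\text{if $\delta_i$ is resetting},\\
\alpha_i=\beta_{i-1}&\text{otherwise}.
\end{cases}
\end{equation}
Its \emph{duration} is $\sum_{i=0}^k(\beta_i-\alpha_i)$, and $e_i$ occurs at
time $\sum_{j<i}(\beta_j-\alpha_j)$.\hfill$\square$
\end{definition}

In words, the clock runs from $\alpha_i$ to $\beta_i$ during the stay at
$x_i$. These are the timed evolutions of \cite{Gao} in other coordinates:
$\alpha_i$ is the value called $\theta_{(i)}$ there, and $\beta_i-\alpha_i$
is the dwell time. The last value $\beta_k$ does not occur in
\eqref{eq:evol}, so the last stay can always be prolonged.

\section{Problem statement}

\begin{definition}
For a real $T\ge0$, a state $x'$ is \emph{$T$-reachable} from $x$ if some
evolution from $x$ to $x'$ has duration $T$.\hfill$\square$
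\end{definition}

Let $E$ be partitioned into observable events $E_o$ and unobservable events
$E_{uo}$. We say \emph{unobservably} $T$-reachable if the evolution can be
chosen with all its events in $E_{uo}$.

\begin{definition}
An evolution with $x_0\in X_0$ and $\alpha_0=0$ \emph{produces} the timed
observation $(\sigma_o,t)$ if its duration is $t$ and $\sigma_o$ lists its
observable events, in order, with their times. The set of last states of such
evolutions is denoted by $\mathcal X(\sigma_o,t)$.\hfill$\square$
\end{definition}

The main problem is to characterize $T$-reachability by runs of the zone
automaton. The second is to do the same for $\mathcal X(\sigma_o,t)$.

\section{Zone automaton}

We recall the construction of \cite[Section~4]{Gao}. A \emph{region} is an
interval $[n,n]$ or $(n,n+1)$, where $n\ge0$ is an integer. A transition
$\delta=(x,e,x')$ \emph{attaches} the interval $\Gamma(\delta)$ to $x$. To
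$x'$ it attaches $\Reset(\delta)$ if it is resetting, and $\Gamma(\delta)$
otherwise. Let $m_x$ and $M_x$ be the least and the greatest endpoint of the
intervals attached to $x$ (both $0$ if there are none).

\begin{definition}
Divide $[m_x,M_x]$ into regions. Merge two consecutive regions whenever they
lie in the same intervals attached to $x$ and neither lies in the guard of a
non-resetting transition entering or leaving $x$. Add $(M_x,+\infty)$ and, if
nonempty, $[0,m_x)$. If $x\in X_0$, split $[0,0]$ off the interval containing
it. The resulting intervals, which partition $[0,+\infty)$, are the
\emph{zones} of $x$.\footnote{Adding $[0,m_x)$ and splitting off $[0,0]$ are
not steps of \cite[Algorithm~1]{Gao}. They make explicit two conventions of
that paper: the zones cover all clock values, and $(x,[0,0])$ is an extended
state for $x\in X_0$. Neither step changes the counterexample in
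Proposition~\ref{prop:false}.}\hfill$\square$
\end{definition}

Only two properties of zones will be used.
\begin{itemize}
\item[(Z1)] Every interval attached to $x$ is a union of zones of $x$.
Indeed, a region inside it is never merged with a region outside it.
\item[(Z2)] If $\delta=(x,e,x')$ is non-resetting, every region in
$\Gamma(\delta)$ is a zone of both $x$ and $x'$. Indeed, such a region is
never merged at either state.
\end{itemize}

\begin{definition}[\cite{Gao}]
The states of the \emph{zone automaton} $G_z$, called \emph{extended states},
are the pairs $(x,A)$ with $A$ a zone of $x$. The initial ones form
$V_0=X_0\times\{[0,0]\}$. An edge labeled $\tau$ leads from each bounded zone
of $x$ to the next zone of $x$. For $\delta=(x,e,x')\in\Delta$, an edge
labeled $e$ leads from $(x,B)$ to $(x',A)$ when $B\subseteq\Gamma(\delta)$
and either $\delta$ is resetting and $A\subseteq\Reset(\delta)$, or $\delta$
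is non-resetting and $A=B$.\hfill$\square$
\end{definition}

\section{Dynamics of a zone automaton}

A possibly empty path of $\tau$-edges at $x$ is determined by its first and
last zones $A\preceq B$, and every such pair of zones of $x$ occurs. Paths of
$G_z$ can therefore be written in the same form as evolutions.

\begin{definition}
A \emph{run} $\bar\rho$ of $G_z$ from $x_0$ to $x_k$ consists of transitions
$\delta_i=(x_{i-1},e_i,x_i)\in\Delta$ $(1\le i\le k)$ and zones
$A_i\preceq B_i$ of $x_i$ $(0\le i\le k)$ such that, for $1\le i\le k$,
\begin{equation}\label{eq:run}
B_{i-1}\subseteq\Gamma(\delta_i)\quad\text{and}\quad
\begin{cases}
A_i\subseteq\Reset(\delta_i)&\text{if $\delta_i$ is resetting},\\
A_i=B_{i-1}&\text{otherwise}.
\end{cases}
\end{equation}
It starts at $(x_0,A_0)$ and ends at $(x_k,B_k)$. Its \emph{duration range}
is\footnote{The sum in \cite[Definition~9]{Gao} starts at $i=1$, but the
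proof of Theorem~1 there counts the first stay as well. In
Proposition~\ref{prop:false} the term $i=0$ is $\{0\}$, so that
counterexample covers both readings.}
\[
d(\bar\rho)=\bigoplus_{i=0}^k D(A_i,B_i).
\]
The run is \emph{pinned} if $A_i$ is a single point whenever $\delta_i$ is
non-resetting.\hfill$\square$
\end{definition}

The \emph{trace} of an evolution is obtained by replacing $\alpha_i$ and
$\beta_i$ by the zones $A_i$ and $B_i$ of $x_i$ that contain them.

\begin{lemma}\label{lem:trace}
The trace $\bar\rho$ of an evolution of duration $T$ is a run, and
$T\in d(\bar\rho)$.
\end{lemma}

\begin{proof}
From $\alpha_i\le\beta_i$ we get $A_i\preceq B_i$ and
$\beta_i-\alpha_i\in D(A_i,B_i)$. The memberships in \eqref{eq:evol} give the
inclusions in \eqref{eq:run} by (Z1). The equality in \eqref{eq:evol} gives
the one in \eqref{eq:run} by (Z2).
\end{proof}

Theorem~1 of \cite{Gao} asserts that $x'$ is $T$-reachable from $x$ if and
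only if $T\in d(\bar\rho)$ for some run $\bar\rho$ from $x$ to $x'$.
Lemma~\ref{lem:trace} is its ``only if'' part. The ``if'' part fails.

\begin{proposition}\label{prop:false}
There is a TFA with states $x_0,x_1,x_2,x_3$ and a run $\bar\rho$ from $x_0$
to $x_3$ such that $\frac12\in d(\bar\rho)$, but $x_3$ is not
$\frac12$-reachable from $x_0$.
\end{proposition}

\begin{proof}
Take $X_0=\{x_0\}$, the transitions on the left, and the run on the right:
\[
\begin{array}{c|c|c}
\delta&\Gamma(\delta)&\Reset(\delta)\\ \hline
(x_0,a,x_1)&[0,0]&[0,0]\\
(x_1,b,x_2)&[0,1]&\id\\
(x_2,c,x_3)&[1,1]&[0,0]
\end{array}
\qquad\qquad
\begin{array}{c|c|c|c}
i&A_i&B_i&D(A_i,B_i)\\ \hline
0&[0,0]&[0,0]&\{0\}\\
1&[0,0]&(0,1)&(0,1)\\
2&(0,1)&[1,1]&(0,1)\\
3&[0,0]&[0,0]&\{0\}
\end{array}
\]
The zones of $x_0$ and $x_3$ are $[0,0]$ and $(0,+\infty)$. Those of $x_1$
and $x_2$ are $[0,0]$, $(0,1)$, $[1,1]$ and $(1,+\infty)$. Thus
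\eqref{eq:run} holds, and $d(\bar\rho)=(0,2)$. However, $a$ sets the clock to
$0$, $b$ leaves it unchanged, and $c$ requires the value $1$. Every evolution
from $x_0$ to $x_3$ therefore lasts at least one time unit.
\end{proof}

The value $\frac12$ arises by leaving $x_1$ with clock value $\frac14$ and
entering $x_2$ with clock value $\frac34$. The proof in \cite{Gao} overlooks
this possibility when it assembles separately chosen dwell times into a timed
run. Pinned runs exclude it.

\begin{theorem}\label{thm:main}
Let $G$ be a TFA, $x,x'\in X$ and $T\ge0$. Then $x'$ is $T$-reachable from
$x$ if and only if $G_z$ has a pinned run $\bar\rho$ from $x$ to $x'$ with
$T\in d(\bar\rho)$. Both implications preserve the sequence of transitions.
\end{theorem}

\begin{proof}
\textit{(if)} By \eqref{eq:D}, $T=\sum_i(\beta_i-\alpha_i)$ with
$\alpha_i\in A_i$, $\beta_i\in B_i$ and $\alpha_i\le\beta_i$. These numbers
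satisfy \eqref{eq:evol}. The memberships follow from \eqref{eq:run}, and if
$\delta_i$ is non-resetting, then $\alpha_i$ and $\beta_{i-1}$ lie in the same
one-point zone.

\textit{(only if)} Take an evolution from $x$ to $x'$ of duration $T$. For
$u\in[0,1)$, the map $\theta\mapsto\lfloor\theta+u\rfloor$ is nondecreasing
and fixes the integers, so it sends every interval of $\mathbb I_c$ into
itself. Applied to all $\alpha_i$ and $\beta_i$, it thus gives an evolution
with integer values, of some duration $T_u$. Since
$\int_0^1\lfloor\theta+u\rfloor\,du=\theta$, we have $\int_0^1T_u\,du=T$.
Choose $u$ with $T_u\le T$ and prolong the last stay by $T-T_u$. The new
evolution has duration $T$ and takes every transition at an integer clock
value. By Lemma~\ref{lem:trace} its trace is a run $\bar\rho$ with
$T\in d(\bar\rho)$, and by (Z2) this run is pinned.
\end{proof}

In words, the printed theorem becomes true once the edges of $G_z$ that take
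a non-resetting transition at an open region are deleted. If every transition
is resetting, nothing has to be deleted. We have allowed real reset values,
as the timed runs of \cite{Gao} do, whereas Definition~1 there speaks of
integer ones. The rounded evolution has integer reset values, so
Theorem~\ref{thm:main} holds under either reading.

One can instead keep all runs and correct the range. A \emph{block} of a run
is a maximal set of consecutive indices $\{p,\dots,q\}\subseteq\{0,\dots,k\}$
such that $\delta_i$ is non-resetting for $p<i\le q$. Define
\[
d^*(\bar\rho)=\bigoplus_{\text{blocks }\{p,\dots,q\}}D(A_p,B_q).
\]

\begin{theorem}\label{thm:exact}
For every TFA and every run $\bar\rho$ of its zone automaton, $d^*(\bar\rho)$
is the set of durations of the evolutions with trace $\bar\rho$. Hence $x'$
is $T$-reachable from $x$ if and only if $T\in d^*(\bar\rho)$ for some run
$\bar\rho$ from $x$ to $x'$.
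\end{theorem}

\begin{proof}
In an evolution with trace $\bar\rho$, the dwell times of a block add up to
$\beta_q-\alpha_p\in D(A_p,B_q)$. So its duration lies in $d^*(\bar\rho)$.

Conversely, let $T\in d^*(\bar\rho)$. The zones of a block form a chain
\[
A_p\preceq B_p=A_{p+1}\preceq\dots\preceq B_{q-1}=A_q\preceq B_q .
\]
By \eqref{eq:D}, we can choose $\alpha_p\in A_p$ and $\beta_q\in B_q$ with
$\alpha_p\le\beta_q$ in each block so that the differences add up to $T$. If
$A_p=B_q$, the chain is constant, and we set the other values of the block
equal to $\alpha_p$. Otherwise we pick one point in each distinct zone of the
chain, taking $\alpha_p$ in $A_p$ and $\beta_q$ in $B_q$, and use it wherever
that zone occurs in the chain. In both cases the values lie in the prescribed
zones, satisfy $\alpha_i\le\beta_i$, and agree across non-resetting
transitions. The memberships in \eqref{eq:evol} follow from \eqref{eq:run}.

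The last assertion follows because every trace is a run.
\end{proof}

\begin{example}
In the TFA of Proposition~\ref{prop:false}, a pinned run from $x_0$ to $x_3$
takes $b$ at $[0,0]$ or at $[1,1]$. Its range is $\{1\}$ or $(1,+\infty)$,
according to its last zone. So $x_3$ is $T$-reachable from $x_0$ exactly for
$T\ge1$. The unpinned run displayed there has blocks $\{0\}$, $\{1,2\}$,
$\{3\}$ and $d^*(\bar\rho)=\{1\}$.\hfill$\square$
\end{example}

\section{State estimation of TFA}

We first treat periods with no observed event, and then join such periods at
the observed events. A run is \emph{unobservable} if all its events $e_i$ are
in $E_{uo}$.

\subsection{State estimation under no observation}

\begin{definition}
For a set $W$ of extended states and $T\ge0$, let $\Lambda(W,T)$ be the set
of extended states at which some unobservable run $\bar\rho$ ends, where
$\bar\rho$ starts in $W$ and $T\in d^*(\bar\rho)$.\hfill$\square$
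\end{definition}

This is the $\lambda$-estimation of \cite{Gao} with $d^*$ in place of $d$.

\begin{proposition}\label{prop:silent}
A state $x'$ is unobservably $T$-reachable from $x$ if and only if
$(x',B)\in\Lambda(\{(x,A)\},T)$ for some zones $A$ of $x$ and $B$ of $x'$.
\end{proposition}

\begin{proof}
Apply Lemma~\ref{lem:trace} and Theorem~\ref{thm:exact}, noting that an
evolution and its trace have the same events.
\end{proof}

This corrects \cite[Proposition~1]{Gao}, which fails for the TFA of
Proposition~\ref{prop:false} with all events unobservable.

\subsection{State estimation under partial observation}

As in \cite{Gao}, we now make the following assumption.

\begin{assumption}\label{ass:RO}
Every transition with an observable event is resetting.\hfill$\square$
\end{assumption}

The criterion of \cite[Theorem~2]{Gao} needs one more change. It depends on
$t$ and on the sequence of observed events, but not on their times.

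\begin{example}
Let $X_0=\{x_0\}$, and take transitions $(x_0,a,x_1)$ and $(x_1,b,x_2)$ with
guards $[0,1]$ and $[1,1]$, both resetting the clock to $0$. Let only $a$ be
observable. Then $x_2$ belongs to $\mathcal X((a,0),1)$ but not to
$\mathcal X((a,1),1)$. So no criterion that ignores the time of $a$ is
exact.\hfill$\square$
\end{example}

\begin{theorem}\label{thm:est}
Let $G$ satisfy Assumption~\ref{ass:RO}, and let
$\sigma_o=(o_1,t_1)\cdots(o_n,t_n)$ with $o_j\in E_o$ and
$0=t_0\le t_1\le\dots\le t_n\le t_{n+1}=t$. Let $B$ be a zone of $x$. Some
evolution producing $(\sigma_o,t)$ ends at $x$ with clock value in $B$ if and
only if $G_z$ has a run
\[
\bar\rho_0\xrightarrow{o_1}\bar\rho_1\xrightarrow{o_2}\cdots
\xrightarrow{o_n}\bar\rho_n
\]
that starts in $V_0$ and ends at $(x,B)$, where each $\bar\rho_j$ is
unobservable and $t_{j+1}-t_j\in d^*(\bar\rho_j)$.
\end{theorem}

\begin{proof}
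\textit{(if)} By Theorem~\ref{thm:exact}, each $\bar\rho_j$ is the trace of an
evolution of duration $t_{j+1}-t_j$. The first one starts in $X_0$ with clock
value $0$. The transitions joining them are resetting, so for these
\eqref{eq:evol} requires only memberships, which follow from \eqref{eq:run}.
The concatenation is the required evolution.

\textit{(only if)} Cut the evolution and its trace at the observable events,
and apply Theorem~\ref{thm:exact} to each piece.
\end{proof}

Equivalently, put $W_0=V_0$ and let $W_j$ be the set of $o_j$-successors in
$G_z$ of $\Lambda(W_{j-1},t_j-t_{j-1})$. Then $\Lambda(W_n,t-t_n)$ lists
exactly the possible pairs of a current state and a clock zone, and its first
components form $\mathcal X(\sigma_o,t)$. This is the recursion of
\cite[Algorithm~2]{Gao} with $d^*$ in place of $d$.

\section{Conclusions and future work}

The reachability theorem of \cite{Gao} is false as printed, but holds for
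every TFA after either of two changes. One may restrict it to pinned runs,
and then a single rounding step proves it. One may also measure durations
between resets, which gives exact state estimates under
Assumption~\ref{ass:RO}. We have not re-examined the complexity bounds or the
offline observer discussed in \cite{Gao}. Checking them against the corrected
duration range is left for future work.

\end{document}
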